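\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\PP}{\mathcal{P}^{\otimes d}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Hel}{\operatorname{Hel}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Exponential convergence of CAVI for log-concave measures]{Exponential convergence of Coordinate Ascent Variational Inference for log-concave measures under a sharp growth condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

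\begin{abstract}
Coordinate Ascent Variational Inference (CAVI) searches for the product measure nearest in relative entropy to a target $\rho\propto e^{-\psi}$. For convex $\psi$ of polynomial growth, Arnese and Lacker showed that its limit points are optimal, and they obtained an exponential rate when $\psi$ is strongly convex with Lipschitz gradient. We prove that the optimizer is unique, and that CAVI converges to it exponentially fast, for every convex $\psi$ of at most exponential growth. No smoothness and no strict convexity are assumed. The growth condition is optimal: beneath any faster growing convex envelope lies a smooth, strictly convex potential for which CAVI fails from every compactly supported initialization. We also show that the rate is uniform over potentials with a given radius and envelope exactly when the envelope is subexponential, and we find its worst-case dependence on the radius for polynomial envelopes. The main tool is a transport inequality for the mean field objective, in which the entropy supplies the curvature that $\psi$ may lack.
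\end{abstract}

\maketitle

\section{Introduction}

Mean field variational inference (MFVI) replaces a probability measure $\rho$ on $\R^k$, typically a Bayesian posterior, by a solution of
\begin{equation}\label{eq:MFVI}
\inf_{\mu\in\PP}H(\mu\,\|\,\rho).
\end{equation}
Here $H$ is relative entropy, and $\PP$ is the set of measures under which $d$ prescribed blocks of coordinates are independent. The standard method for \eqref{eq:MFVI} is Coordinate Ascent Variational Inference (CAVI), which sweeps through the blocks and minimizes exactly over each marginal in turn; see \cite{BKM} for a survey.

Arnese and Lacker \cite[Theorem 1.1]{AL} analyzed this algorithm for $\rho\propto e^{-\psi}$ with $\psi$ convex and of polynomial growth. They proved that all limit points of the iterates solve \eqref{eq:MFVI}, and that the iterates converge if $\psi$ is strictly convex. They showed that the error after $n$ sweeps is $O(1/n)$ if $\nabla\psi$ is Lipschitz, and exponentially small if $\psi$ is in addition strongly convex. This hierarchy of hypotheses is familiar from Euclidean optimization, where coordinate descent can stall at a kink of the objective and can be slow near a flat minimum.

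In this paper we show that, for CAVI, the strongest of these conclusions holds under the weakest of the hypotheses. We then determine how far the remaining hypothesis, polynomial growth, can be relaxed. The threshold is exponential growth.

\subsection{Setting and main results}

Fix a decomposition $\R^k=\R^{k_1}\times\cdots\times\R^{k_d}$ with $d\ge2$. We write $x=(x^1,\ldots,x^d)$ for points and $\mu=\mu^1\otimes\cdots\otimes\mu^d$ for elements of $\PP$, and we use one symbol for a measure and its density. The product of all marginals except the $i$th is $\mu^{-i}$, and $(x^i,y)$ is the point with $i$th block $x^i$ and remaining blocks $y\in\R^{k-k_i}$.

Throughout, $\psi:\R^k\to\R$ is convex, $e^{-\psi}$ is integrable, and $\rho\propto e^{-\psi}$. Such a $\psi$ tends to infinity at infinity \cite[Lemma 1]{CS}. After a translation and the addition of a constant, we may therefore assume that, for some \emph{radius} $R\ge1$,
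\begin{equation}\label{eq:normal}
\psi(0)=\min\psi=0,\qquad \psi(x)\ge1\ \text{ for }|x|\ge R.
\end{equation}
We do so from now on. By convexity,
\begin{equation}\label{eq:coercive}
\psi(x)\ge |x|/R-1,\qquad x\in\R^k.
\end{equation}

For $\mu\in\PP$ define
\[
V_i[\mu](x^i)=\int\psi(x^i,y)\,\mu^{-i}(dy),\qquad Z_i[\mu]=\int e^{-V_i[\mu]}\,dx^i,\qquad G_i[\mu]=\frac{e^{-V_i[\mu]}}{Z_i[\mu]},
\]
the last whenever $Z_i[\mu]>0$. None of these depends on $\mu^i$. Starting from $\mu_0\in\PP$, the sequential CAVI iterates are
\begin{equation}\label{eq:CAVI}
\mu_{n+1}^i=G_i[\mu_{n:i-1}],\qquad\text{where }\ \mu_{n:i}=\mu_{n+1}^1\otimes\cdots\otimes\mu_{n+1}^i\otimes\mu_n^{i+1}\otimes\cdots\otimes\mu_n^d.
\end{equation}
We call $\mu_0$ \emph{admissible} if $\mu_1$ is well defined and $H(\mu_1\,\|\,\rho)<\infty$. All later iterates are then well defined, by Lemma \ref{le:update}. The optimality gap is
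\[
\Delta(\mu)=H(\mu\,\|\,\rho)-\inf_{\nu\in\PP}H(\nu\,\|\,\rho),\qquad \Delta_n=\Delta(\mu_n).
\]

To measure growth, call a convex, nondecreasing, unbounded function $\Phi:[0,\infty)\to[1,\infty)$ an \emph{envelope}, and set
\[
\tau(\Phi)=\limsup_{r\to\infty}\frac{\log\Phi(r)}{r}\in[0,\infty].
\]
Let $\CC(R,\Phi)$ be the class of convex $\psi$ that satisfy \eqref{eq:normal} and $\psi(x)\le\Phi(|x|)$ for all $x$. Finally, $\W_2$ is the quadratic Wasserstein distance.

\begin{theorem}\label{th:main}
Let $\psi$ be convex and normalized as in \eqref{eq:normal}, and suppose that for some $a>0$,
\begin{equation}\label{eq:growth}
\psi(x)\le e^{a(1+|x|)},\qquad x\in\R^k.
\end{equation}
Then the following hold.
\begin{enumerate}
\item Problem \eqref{eq:MFVI} has exactly one minimizer $\mu_*$.
\item For every $D\ge1$ there is $\gamma\in(0,1)$, depending only on $\psi$ and $D$, such that for every admissible $\mu_0$ with $\Delta_1\le D$,
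\[
\Delta_{n+1}\le(1-\gamma)\Delta_n,\qquad n\ge2.
\]
\item There is $\theta\in(0,1)$, depending only on $\psi$, such that for every admissible $\mu_0$, as $n\to\infty$,
\[
\Delta_n+H(\mu_n\,\|\,\mu_*)+H(\mu_*\,\|\,\mu_n)+\W_2^2(\mu_n,\mu_*)=O(\theta^n).
\]
\item If $\tau(\Phi)=0$, then a single $\gamma=\gamma(k,D,R,\Phi)$ works in (2) for all $\psi\in\CC(R,\Phi)$. If $\Phi(r)=c(1+r^p)$ with $c,p\ge1$, one can take
\[
\gamma=\exp(-C'R^p),\qquad C'=C'(k,D,c,p).
\]
\end{enumerate}
\end{theorem}

Under \eqref{eq:growth}, every $\mu_0\in\PP$ with compact support or with $H(\mu_0\,\|\,\rho)<\infty$ is admissible. If $\psi(x)\le c(1+|x|^p)$, so is every $\mu_0\in\PP$ with finite $p$th moment; see Lemmas \ref{le:update} and \ref{le:admissible}. Thus Theorem \ref{th:main} covers every target and every initialization allowed in \cite{AL}.

Our second theorem shows that each restriction in Theorem \ref{th:main} is needed, already in the plane.

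\begin{theorem}\label{th:sharp}
Let $k=d=2$, and let $\Phi$ be an envelope. The following hold for all sufficiently large $R$.
\begin{enumerate}
\item If $\tau(\Phi)=\infty$, there is a strictly convex $\psi\in\CC(R,\Phi)$ of class $C^\infty$ for which \eqref{eq:MFVI} has a unique minimizer $\mu_*$ and every compactly supported $\mu_0\in\PP$ is admissible. For every such $\mu_0$, we have $\inf_n\Delta_n>0$, and $\mu_*$ is not a weak limit point of $(\mu_n)$.
\item If $\tau(\Phi)>0$, there is a sequence of potentials in $\CC(R,\Phi)$ whose gaps $\Delta_n^{(j)}$, for the initialization $\mu_0=\delta_0$, satisfy
\[
\sup_j\Delta_1^{(j)}\le\log4,\qquad \liminf_{j\to\infty}\Delta_n^{(j)}\ge\log2\quad\text{for every }n\ge1.
\]
\item If $\Phi(r)=c(1+r^p)$ with $p\ge1$ and $c\ge2^p+4$, there are $\psi\in\CC(R,\Phi)$ and an admissible $\mu_0$ with $0<\Delta_1\le1$ and
\[
\Delta_n\ge\Delta_1/2\qquad\text{for }1\le n\le\exp(a_pR^p),
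\]
where $a_p>0$ depends only on $p$.
\end{enumerate}
\end{theorem}

The two theorems sort all envelopes into three regimes. If $\tau(\Phi)=0$, CAVI converges exponentially, at a rate that is uniform over each class $\CC(R,\Phi)$. If $0<\tau(\Phi)<\infty$, it converges exponentially for each target, but for large $R$ there is no uniform rate of any kind. If $\tau(\Phi)=\infty$, it can fail to approach the optimum.

\begin{remark}\label{re:K}
The proofs of Theorem \ref{th:main}(1--3) use \eqref{eq:growth} only through the following consequence, established in Lemma \ref{le:growth}: for some $K\ge1$,
\begin{equation}\label{eq:K}
\psi(4d\,x)\le Ke^{\psi(x)/4},\qquad x\in\R^k.
\end{equation}
These conclusions therefore extend to potentials that grow faster but regularly, such as $e^{|Ax|^2}-1$ with $A$ invertible, and to all strongly convex potentials bounded by $e^{o(|x|^2)}$.
\end{remark}

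\begin{remark}
We make no attempt to optimize the dependence on $k$. When $\psi$ is strongly convex with Lipschitz gradient, the explicit rate of \cite[Theorem 1.1(4)]{AL} is better than the one our proof gives. Theorem \ref{th:sharp}(3) shows that, for general convex potentials, no exponential rate with polynomial dependence on the parameters is possible.
\end{remark}

\subsection{Curvature and smoothness from entropy}

As in \cite{AL}, we use the convexity of \eqref{eq:MFVI} along optimal transport maps, and we compare the progress made in one sweep with the gap that remains. We need substitutes for strong convexity and for the Lipschitz gradient.

The substitute for strong convexity is Proposition \ref{pr:transport}. If $x+u(x)$ is the optimal transport map from $\mu_*$ to an iterate $\mu$, it states that
\begin{equation}\label{eq:introtransport}
\int\frac{|u|^2}{1+|u|}\,d\mu_*\le \text{const}\cdot\Delta(\mu).
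\end{equation}
The entropy penalizes $\nabla u$, so a Cheeger inequality shows that $u$ is close to a constant vector $m$. Entropy is invariant under translations, and so $m$ must be controlled by $\psi$. A coercive convex function always has positive curvature on average over a large ball. However, this curvature may be concentrated on a Lebesgue null set, as it is for a piecewise linear function, and closeness of $u$ to $m$ in an integral norm is then not enough. We resolve this by a discrete integration by parts, which uses the bound on $\nabla u$ a second time.

The substitute for smoothness is that a sweep lowers the objective by exactly $H(\mu_n\,\|\,\mu_{n+1})$. This controls the change in the integral of any square integrable function, continuous or not. Hence we only need moments of $\nabla\psi$ along the iterates, and this is where the growth condition enters.

\subsection{Application to Bayesian regression}

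Take blocks of dimension one, and consider Poisson regression with counts $y_j\ge0$, covariates $X_j\in\R^k$, and independent Laplace priors of rate $\lambda>0$. The posterior potential, before the normalization \eqref{eq:normal}, is
\[
\psi(\beta)=\sum_{j}\big(e^{\langle X_j,\beta\rangle}-y_j\langle X_j,\beta\rangle\big)+\lambda\sum_{i=1}^k|\beta^i|.
\]
The updates require only one-dimensional integrals:
\[
G_i[\mu](t)\propto\exp\Big(-\lambda|t|+t\sum_jy_jX_j^i-\sum_je^{X_j^it}\prod_{l\ne i}\int e^{X_j^ls}\,\mu^l(ds)\Big).
\]
This potential is not differentiable, does not have polynomial growth, and is not strictly convex when there are more covariates than observations. It is convex and coercive and satisfies \eqref{eq:growth}. So, for every data set, the mean field approximation is unique and CAVI converges to it exponentially fast. The same holds for linear, logistic, probit and quantile regression with Laplace priors and any design matrix.

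\subsection{Related literature}

The closest work is \cite{AL}, described above. Lavenant and Zanella \cite{LZ} treat CAVI with randomly chosen blocks. Assuming Lipschitz block gradients, they obtain a rate $O(1/n)$ for convex $\psi$ and a tight exponential rate for strongly convex $\psi$. Power \cite{Power} extends the latter to non-uniform selection probabilities. Bhattacharya, Pati and Yang \cite{BPY} and Caprio, Corenflos and Power \cite{CCP} prove exponential convergence without log-concavity. They require instead that the interaction between blocks be small, as measured by a generalized correlation in \cite{BPY}, and by smoothness constants of the update maps relative to transportation-information constants in \cite{CCP}. Theorem \ref{th:main} has no smallness condition.

Uniqueness for \eqref{eq:MFVI} under strict log-concavity is due to Lacker, Mukherjee and Yeung \cite{LMY}. Quadratic growth of the objective, of which \eqref{eq:introtransport} is a form, appears as a hypothesis in the study of related proximal algorithms in \cite{YCY}. The general scheme of deriving a geometric rate from an error bound and a descent estimate goes back at least to Luo and Tseng \cite{LT}.

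The first half of our proof of \eqref{eq:introtransport}, which controls $u$ up to a translation, is Cordero-Erausquin's argument \cite{CE}. It builds on \cite{BH} and has precedents in \cite{BK,FMP}. The inequality in \cite{CE} compares measures with the same mean, and the new part of Proposition \ref{pr:transport} is the control of the translation.

\subsection*{Outline of the paper}
Section \ref{se:tools} collects facts about entropy and transport. Section \ref{se:iterates} derives moment bounds for the iterates from the growth condition. Section \ref{se:transport} proves \eqref{eq:introtransport} and uniqueness, and Section \ref{se:rate} completes the proof of Theorem \ref{th:main}. Section \ref{se:examples} proves Theorem \ref{th:sharp}.

\section{Entropy, transport and isoperimetry}\label{se:tools}

\subsection{Entropy and Hellinger distance}

For a probability measure $\nu$ on a Euclidean space with finite first moment, let $h(\nu)=\int\nu\log\nu$, with $h(\nu)=\infty$ if there is no density. Nonnegativity of relative entropy gives, for all $r>0$,
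\begin{equation}\label{eq:hlower}
h(\nu)\ge-\frac1r\int|x|\,\nu(dx)-\log\int e^{-|x|/r}\,dx.
\end{equation}
Since $\int e^{\psi/2}d\rho<\infty$, the Donsker--Varadhan inequality shows that $H(\mu\,\|\,\rho)<\infty$ implies $\int\psi\,d\mu<\infty$. So on $\PP$ the objective $H(\cdot\,\|\,\rho)$ differs by a constant from
\[
F(\mu)=\int\psi\,d\mu+h(\mu)=\int\psi\,d\mu+\sum_{i=1}^dh(\mu^i),
\]
where $F(\mu)=\infty$ if $\int\psi\,d\mu=\infty$. Relative entropy has weakly compact sublevel sets \cite[Lemma 2.4]{BD}, and $\PP$ is weakly closed. Hence $F$ attains its minimum $F_*$ on $\PP$, and $\Delta=F-F_*$.

For densities $\mu,\nu$, let $\Hel(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_{L^2(dx)}$. We use two standard inequalities:
\begin{equation}\label{eq:hel}
\Hel^2(\mu,\nu)\le H(\mu\,\|\,\nu),\qquad \Big|\int f\,d(\mu-\nu)\Big|^2\le2\Hel^2(\mu,\nu)\int|f|^2\,d(\mu+\nu).
\end{equation}
The first follows from $H(\mu\,\|\,\nu)\ge-2\log\int\sqrt{\mu\nu}$. The second, in which $f$ may be vector valued, is Cauchy--Schwarz.

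\subsection{Entropy along a Brenier map}

The Brenier map from $\nu$ to $\mu$ is the unique gradient of a convex function that pushes $\nu$ forward to $\mu$. We need the following case of Caffarelli's regularity theory.

\begin{theorem}[{\cite[Corollary 5]{CEF}}]\label{th:regularity}
The Brenier map between two positive, locally H\"older continuous probability densities on $\R^k$ is a $C^1$ diffeomorphism of $\R^k$.
\end{theorem}

Its Jacobian is then symmetric and positive definite, and its inverse is the Brenier map in the opposite direction. If both measures lie in $\PP$, the $i$th block of the map depends only on $x^i$ \cite[Lemma 2.3]{AL}. For a positive definite matrix $A$, set
\[
J(A)=\tr A-k-\log\det A\ge0.
\]
The next identity is the computation in \cite[Section 2]{CE}.

\begin{lemma}\label{le:entropy}
Let $\nu=e^{-V}$ and $\mu$ be positive log-concave densities on $\R^k$, with $\nabla V\in L^2(\nu)$. Let $T(x)=x+u(x)$ be the Brenier map from $\nu$ to $\mu$. Then
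\[
h(\mu)-h(\nu)=\int J(\nabla T)\,d\nu-\int\langle\nabla V,u\rangle\,d\nu.
\]
\end{lemma}

\begin{proof}
Both densities are locally Lipschitz and have finite entropy and moments. So Theorem \ref{th:regularity} applies and $u\in L^2(\nu)$. From $\nu=(\mu\circ T)\det\nabla T$ we get $h(\mu)-h(\nu)=-\int\log\det\nabla T\,d\nu$. Let $\chi$ be a smooth, radially nonincreasing cutoff with $\chi(0)=1$, and let $\chi_r=\chi(\cdot/r)$. Integration by parts gives
\[
\int\chi_r(\tr\nabla T-k)\,d\nu=\int\chi_r\langle\nabla V,u\rangle\,d\nu-\int\langle\nabla\chi_r,u\rangle\,d\nu.
\]
Let $r\to\infty$, using monotone convergence on the left (as $\tr\nabla T\ge0$) and dominated convergence on the right. This yields $\int(\tr\nabla T-k)\,d\nu=\int\langle\nabla V,u\rangle\,d\nu$, and the lemma follows.
\end{proof}

\subsection{A quadratic-linear cost}

Let $\ell(t)=t^2/(1+t)$ for $t\ge0$. This function is convex and increasing, and $\ell(t)\le t\ell'(t)\le2\ell(t)$. For $s,t\ge0$, $A\ge1$ and $v\in\R^k$,
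\begin{equation}\label{eq:ell}
\ell(At)\le A^2\ell(t),\qquad \ell(s+t)\le2\ell(s)+2\ell(t),\qquad \ell(|v|)\le\sum_{j=1}^k\ell(|v_j|).
\end{equation}
The tangent line inequality at $s$, together with $s\ell'(s)\le2\ell(s)$, gives
\begin{equation}\label{eq:young}
\ell'(s)\,t\le\ell(s)+\ell(t).
\end{equation}
For $s>-1$ we have $s-\log(1+s)=\int_0^s\frac{t}{1+t}\,dt\ge\frac12\ell(|s|)$. Applying this to the eigenvalues of $A-I$, for a positive definite matrix $A$, we get
\begin{equation}\label{eq:Jell}
\ell(|A-I|)\le2J(A),
\end{equation}
where $|\cdot|$ denotes the Frobenius norm on matrices.

We also use Bobkov's bound on the Cheeger constant, in its functional form.

\begin{theorem}[{\cite{Bobkov}}]\label{th:cheeger}
There is a universal constant $C_0$ with the following property. Let $\nu$ be a log-concave density on $\R^k$, and let $\kappa\ge C_0(\int|x|^2d\nu)^{1/2}$. Then $\int|f|\,d\nu\le\kappa\int|\nabla f|\,d\nu$ for every $f\in C^1(\R^k)$ with $\nu$-median zero.
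\end{theorem}

The following consequence is a variant of an inequality of Bobkov and Houdr\'e \cite{BH}.

\begin{lemma}\label{le:orlicz}
In the setting of Theorem \ref{th:cheeger}, if $\kappa\ge1$ and $f\in L^1(\nu)$, then
\[
\int\ell(|f|)\,d\nu\le4\kappa^2\int\ell(|\nabla f|)\,d\nu.
\]
\end{lemma}

\begin{proof}
The function $\operatorname{sgn}(f)\ell(|f|)$ is $C^1$, is integrable, and has median zero. Theorem \ref{th:cheeger} and \eqref{eq:young} give
\[
\int\ell(|f|)\,d\nu\le\frac12\int\ell'(|f|)\,2\kappa|\nabla f|\,d\nu\le\frac12\int\ell(|f|)\,d\nu+\frac12\int\ell(2\kappa|\nabla f|)\,d\nu.
\]
Rearrange and use \eqref{eq:ell}.
\end{proof}

\section{The CAVI iterates}\label{se:iterates}

\subsection{A single update}

This subsection uses no growth condition. The function $V_i[\mu]$ is convex with values in $[0,\infty]$, and it is at least $|x^i|/R-1$. Hence $Z_i[\mu]<\infty$. If $Z_i[\mu]>0$, then $G_i[\mu]$ is a bounded log-concave density, and $V_i[\mu]$ is integrable with respect to it because $te^{-t}\le2e^{-t/2}$. The next lemma is the Gibbs variational principle.

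\begin{lemma}\label{le:update}
Let $\mu\in\PP$ with $F(\mu)<\infty$. Then $Z_i[\mu]>0$. If $\hat\mu$ is obtained from $\mu$ by replacing $\mu^i$ with $G_i[\mu]$, then
\[
F(\hat\mu)=h(\mu^{-i})-\log Z_i[\mu],\qquad F(\mu)-F(\hat\mu)=H(\mu^i\,\|\,G_i[\mu]).
\]
\end{lemma}

\begin{proof}
Since $\int V_i[\mu]\,d\mu^i=\int\psi\,d\mu<\infty$ and $\mu^i$ has a density, $V_i[\mu]$ is finite on a set of positive Lebesgue measure. So $Z_i[\mu]>0$, and
\[
F(\mu)=\int V_i[\mu]\,d\mu^i+h(\mu^i)+h(\mu^{-i})=H(\mu^i\,\|\,G_i[\mu])-\log Z_i[\mu]+h(\mu^{-i}).
\]
The same computation applies to $\hat\mu$, for which the relative entropy term vanishes.
\end{proof}

In particular, every minimizer $\mu_*$ satisfies $\mu_*^i=G_i[\mu_*]$ for all $i$. Summing over a sweep shows that, whenever $F(\mu_n)<\infty$,
\begin{equation}\label{eq:descent}
\Delta_n-\Delta_{n+1}=\sum_{i=1}^dH(\mu_n^i\,\|\,\mu_{n+1}^i)=H(\mu_n\,\|\,\mu_{n+1}).
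\end{equation}

\subsection{The growth condition}

When $a$ is large, the bounds \eqref{eq:coercive} and \eqref{eq:growth} alone do not give \eqref{eq:K}. Convexity closes the gap.

\begin{lemma}\label{le:growth}
Condition \eqref{eq:growth} implies \eqref{eq:K} for some $K\ge1$.
\end{lemma}

\begin{proof}
Let $M=4d$. If \eqref{eq:K} fails for every $K$, there are points $x_n$ with $r_n=|x_n|\to\infty$ and $\psi(Mx_n)\ge2e^{\psi(x_n)/4}$. We may assume that $v_n=x_n/r_n$ converges. With $\delta=1/(4R)$, the bounds \eqref{eq:growth} and \eqref{eq:coercive} give
\begin{equation}\label{eq:twobounds}
\psi(x_n)\le4a(1+Mr_n),\qquad \psi(Mx_n)\ge e^{\delta r_n}.
\end{equation}
Choose a subgradient $p_ne_n$ of $\psi$ at $Mx_n$, with $p_n\ge0$ and $|e_n|=1$, and let $b_n=\langle e_n,Mx_n\rangle\le Mr_n$. Then
\begin{equation}\label{eq:subgradient}
\psi(x)\ge e^{\delta r_n}+p_n(\langle e_n,x\rangle-b_n),\qquad x\in\R^k.
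\end{equation}
Taking $x=0$ shows that $b_n>0$ and $p_n\ge e^{\delta r_n}/(Mr_n)$, so $p_n\to\infty$. Taking $x=(b_n+1)e_n$ and using \eqref{eq:growth} shows that $p_n\le e^{a(2+b_n)}$. These two estimates imply
\[
\liminf_n\,\langle e_n,v_n\rangle=\liminf_n\frac{b_n}{Mr_n}\ge\frac{\delta}{aM}=:2\eps.
\]
As $(v_n)$ converges, $\langle e_n,v_j\rangle\ge\eps$ for all large $n$ and $j$. Now take $x=x_j$ in \eqref{eq:subgradient}, divide by $r_j$, and let $j\to\infty$. By \eqref{eq:twobounds} we get $4aM\ge\eps p_n$ for all large $n$, which is a contradiction.
\end{proof}

From here to the end of Section \ref{se:rate} we assume \eqref{eq:K} and fix $D\ge1$. The letter $C$ denotes constants that depend only on $k$ and $D$ and may change from line to line. Let $B_r$ be the closed centered ball of radius $r$, and set
\begin{equation}\label{eq:Lambda}
R_0=(2D+2k+4)R\ge8R,\qquad \Lambda=1+\log R+\log K+\max_{B_{R_0}}\psi.
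\end{equation}
Write $\psi_i(x^i)=\psi(x^i,0)$. Convexity and \eqref{eq:normal} give
\begin{equation}\label{eq:split}
\psi(x)\le\psi(2x)\le\frac1d\sum_{i=1}^d\psi_i(2d\,x^i).
\end{equation}
At each point of differentiability, they also give
\begin{equation}\label{eq:gradient}
|\nabla\psi(x)|\le\max_{|z|\le1}\psi(x+z)\le\tfrac12\psi(2x)+\tfrac12\Lambda.
\end{equation}

\begin{lemma}\label{le:admissible}
Let $\mu\in\PP$ be such that $Z_i[\mu]>0$ and $\mu^{-i}$ has a finite mean $m$. Then
\begin{equation}\label{eq:onemoment}
\int\psi_i(2d\,x^i)^4\,G_i[\mu](dx^i)\le CK^4R^k\,\frac{e^{\psi(0,-m)}}{Z_i[\mu]}.
\end{equation}
Moreover, $\mu_0\in\PP$ is admissible if $\int\psi_j(2d\,x^j)\,\mu_0^j(dx^j)<\infty$ for every $j$.
\end{lemma}

\begin{proof}
By Jensen's inequality and then midpoint convexity,
\[
V_i[\mu](x^i)\ge\psi(x^i,m)\ge2\psi_i(x^i/2)-\psi(0,-m).
\]
By \eqref{eq:K}, $\psi_i(2d\,x^i)^4\le K^4e^{\psi_i(x^i/2)}$. By \eqref{eq:coercive}, $\int e^{-\psi_i(x^i/2)}dx^i\le CR^k$. These three bounds give \eqref{eq:onemoment}.

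If $\mu_0$ satisfies the stated condition, then it has a finite mean by \eqref{eq:coercive}, and $V_1[\mu_0]$ is finite by \eqref{eq:split}. So the first update is defined, and by \eqref{eq:onemoment} it preserves the condition. Repeating this $d$ times, we find that $\mu_1$ is defined, has a bounded density, and integrates $\psi$. Hence $F(\mu_1)<\infty$.
\end{proof}

\subsection{Uniform integrability estimates}

Let $\M$ be the set of all $\sigma\in\PP$ such that, for each $i$, we have $\sigma^i=G_i[\mu]$ for some $\mu\in\PP$ with $\Delta(\mu)\le D$. The measure $\mu$ may depend on $i$. By Lemma \ref{le:update}, $\M$ contains every minimizer. If $\Delta_1\le D$, it also contains $\mu_{n:i}$ for all $n\ge2$ and $0\le i\le d$.

\begin{lemma}\label{le:moments}
Every $\mu\in\PP$ with $\Delta(\mu)\le D$ satisfies $\int|x|\,d\mu\le R_0$. Every $\sigma\in\M$ satisfies
\begin{equation}\label{eq:moments}
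\int\Big(\sum_{i=1}^d\psi_i(2d\,x^i)^4+\psi(x)^4+|\nabla\psi(x)|^4+|x|^4\Big)\,\sigma(dx)\le e^{C\Lambda}.
\end{equation}
Moreover, $V_i[\sigma]$ is finite everywhere, and for almost every $x^i$,
\begin{equation}\label{eq:gradV}
\nabla V_i[\sigma](x^i)=\int\nabla_i\psi(x^i,y)\,\sigma^{-i}(dy).
\end{equation}
\end{lemma}

\begin{proof}
Suppose $\Delta(\mu)\le D$, and let $\mu'$ be the image of $\mu$ under $x\mapsto x/2$. Since $\psi(x/2)\le\psi(x)/2$,
\[
F_*\le F(\mu')\le F(\mu)-\frac12\int\psi\,d\mu+k\log2.
\]
Thus $\int\psi\,d\mu\le2D+2k$, and \eqref{eq:coercive} gives $\int|x|\,d\mu\le R_0$.

It follows that the mean $m$ of $\mu^{-i}$ satisfies $\psi(0,-m)\le\Lambda$. It also follows, from \eqref{eq:hlower} with $r=R$, that $h(\mu^{-i})\ge-C\Lambda$. Testing $F$ on the uniform measure on $[-k^{-1/2},k^{-1/2}]^k\subset B_1$ shows that $F_*\le C\Lambda$. Lemma \ref{le:update} now gives
\[
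-\log Z_i[\mu]\le F_*+D-h(\mu^{-i})\le C\Lambda.
\]
Inserting these bounds into \eqref{eq:onemoment} controls the first term in \eqref{eq:moments}. The other terms are controlled by the first, through \eqref{eq:split}, \eqref{eq:gradient} and \eqref{eq:coercive}.

Finiteness of $V_i[\sigma]$ follows from \eqref{eq:split} and \eqref{eq:moments}. For almost every $x^i$, the function $\psi$ is differentiable at $(x^i,y)$ for almost every $y$, and the integral in \eqref{eq:gradV} converges by \eqref{eq:split} and \eqref{eq:gradient}. Integrating the subgradient inequality for $\psi(\cdot,y)$ shows that this integral is a subgradient of the convex function $V_i[\sigma]$ at $x^i$. It is therefore the gradient almost everywhere.
\end{proof}

\section{A transport inequality for the optimality gap}\label{se:transport}

Call $\nu\in\M$ \emph{regular} if its density is positive everywhere and $\nabla\log\nu\in L^2(\nu)$. If $\Delta_1\le D$ and $n\ge2$, then $\mu_{n+1}$ is regular. Indeed, $\mu_{n+1}^i=G_i[\mu_{n:i}]$ is positive by Lemma \ref{le:moments}, and \eqref{eq:gradV} and Jensen's inequality give
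\[
\int|\nabla\log\mu_{n+1}^i|^2\,d\mu_{n+1}^i\le\int|\nabla\psi|^2\,d\mu_{n:i}<\infty.
\]
In the same way, every minimizer is regular.

For regular $\nu$, define the vector field $\xi_\nu$ with blocks
\[
\xi_\nu^i(x^i)=\nabla V_i[\nu](x^i)+\nabla\log\nu^i(x^i).
\]
This is the Wasserstein gradient of $F$ within $\PP$, and it vanishes when $\nu$ is a minimizer. Define also, for almost every $x$ and every $v\in\R^k$,
\[
\B(x,v)=\psi(x+v)-\psi(x)-\langle\nabla\psi(x),v\rangle\ge0.
\]

\begin{lemma}\label{le:expansion}
Let $\nu$ and $\mu$ be regular, and let $x+u(x)$ be the Brenier map from $\nu$ to $\mu$. Then
\[
F(\mu)-F(\nu)=\int\langle\xi_\nu,u\rangle\,d\nu+\int\B(x,u(x))\,\nu(dx)+\int J(I+\nabla u)\,d\nu.
\]
\end{lemma}

\begin{proof}
We have $\int\psi\,d(\mu-\nu)=\int\langle\nabla\psi,u\rangle\,d\nu+\int\B(x,u(x))\,\nu(dx)$, and all terms are finite by \eqref{eq:moments}. Since $u^i$ depends only on $x^i$, \eqref{eq:gradV} gives
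\[
\int\langle\nabla\psi,u\rangle\,d\nu=\sum_{i=1}^d\int\langle\nabla V_i[\nu],u^i\rangle\,d\nu^i.
\]
Add the identity of Lemma \ref{le:entropy}.
\end{proof}

The next lemma says that $\psi$ is strongly convex on average.

\begin{lemma}\label{le:average}
For $|z|\le1$, we have $\int_{B_{R+2}}\B(x,z)\,dx\ge e^{-C\Lambda}|z|^2$.
\end{lemma}

\begin{proof}
Write $z=\eps v$ with $|v|=1$ and $\eps=|z|$. Let $y\perp v$ with $|y|\le1/(2\Lambda)$, and put $f(s)=\psi(y+sv)$. Then $f(0)\le\Lambda|y|\le1/2$ and $f(\pm R)\ge1$. By convexity, $f'\ge1/(2R)$ almost everywhere on $[R,\infty)$, and $f'\le-1/(2R)$ almost everywhere on $(-\infty,-R]$. With $b=R+1$, it follows that
\[
\int_{-b}^b\big(f(s+\eps)-f(s)-\eps f'(s)\big)\,ds=\int_0^\eps\Big(\int_b^{b+t}f'-\int_{-b}^{-b+t}f'\Big)\,dt\ge\frac{\eps^2}{2R}.
\]
The integrand on the left equals $\B(y+sv,z)$ for almost every $(y,s)$. The points $y+sv$ with $|s|\le b$ lie in $B_{R+2}$, and $y$ ranges over a $(k-1)$-dimensional ball of volume at least $e^{-C\Lambda}$. Integrate over $y$.
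\end{proof}

Fix a minimizer $\mu_*$, and let
\begin{equation}\label{eq:S}
S=\max_{x\in B_{R+3}}\big(-\log\mu_*(x)\big)_+<\infty.
\end{equation}

\begin{proposition}\label{pr:transport}
Let $\mu$ be regular, and let $x+u(x)$ be the Brenier map from $\mu_*$ to $\mu$. Then
\[
\int\ell(|u|)\,d\mu_*\le e^{C(\Lambda+S)}\Delta(\mu).
\]
\end{proposition}

\begin{proof}
Write $\Delta=\Delta(\mu)$. Since $\xi_{\mu_*}=0$, Lemma \ref{le:expansion} and \eqref{eq:Jell} give
\begin{equation}\label{eq:tworemainders}
\int\B(x,u(x))\,\mu_*(dx)\le\Delta,\qquad\int\ell(|\nabla u|)\,d\mu_*\le2\Delta.
\end{equation}

\emph{Step 1: $u$ is close to a constant.} Let $m\in\R^k$ be a vector of $\mu_*$-medians of the $k$ components of $u$, and let $w=u-m$. By \eqref{eq:moments}, Lemma \ref{le:orlicz} applies to $\mu_*$ with $\kappa=e^{C\Lambda}$. Applying it to each component of $w$, and using \eqref{eq:ell} and \eqref{eq:tworemainders}, we obtain
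\begin{equation}\label{eq:w}
\int\ell(|w|)\,d\mu_*\le e^{C\Lambda}\Delta.
\end{equation}
Set $s=\int(|w|+|\nabla u|)\,d\mu_*$. Jensen's inequality and \eqref{eq:ell} then give
\begin{equation}\label{eq:s}
\ell(s)\le e^{C\Lambda}\Delta.
\end{equation}

\emph{Step 2: the constant is small.} Let $t=1/(1+|m|)$ and $z=tm$. Then $|z|\le1$ and $tu=z+tw$. For almost every $x$, the function $\B(x,\cdot)$ is convex, vanishes at $0$, and has gradient $\nabla\psi(x+z)-\nabla\psi(x)$ at $z$. Therefore
\begin{equation}\label{eq:bregman}
\B(x,u(x))\ge\frac1t\B(x,tu(x))\ge\frac1t\B(x,z)+\langle\nabla\psi(x+z)-\nabla\psi(x),w(x)\rangle.
\end{equation}
Choose a smooth $\chi$ with $1_{B_{R+2}}\le\chi\le1_{B_{R+3}}$ and $|\nabla\chi|\le2$, and integrate \eqref{eq:bregman} against $\chi(x)\,dx$. Since $\chi\le e^S\mu_*$, the left side contributes at most $e^S\Delta$. By Lemma \ref{le:average}, the first term on the right contributes at least $e^{-C\Lambda}|z|^2/t=e^{-C\Lambda}\ell(|m|)$.

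In the last term we move the difference from $\nabla\psi$ to $\chi w$, by a change of variables:
\[
\int\langle\nabla\psi(x+z)-\nabla\psi(x),(\chi w)(x)\rangle\,dx=\int\langle\nabla\psi(x),(\chi w)(x-z)-(\chi w)(x)\rangle\,dx.
\]
The integrand on the right vanishes outside $B_{R+4}$, and $|\nabla\psi|\le\max_{B_{R+5}}\psi\le\Lambda$ on that ball by \eqref{eq:gradient}. So the absolute value of the integral is at most
\[
\Lambda|z|\int|\nabla(\chi w)|\,dx\le2\Lambda e^S|z|s.
\]
We conclude that $\ell(|m|)\le A\Delta+A|z|s$, with $A=e^{C(\Lambda+S)}$. Now $|z|=|m|/(1+|m|)\le\ell'(|m|)$. Hence \eqref{eq:young} and \eqref{eq:ell} give
\[
A|z|s\le\tfrac12\ell'(|m|)\cdot2As\le\tfrac12\ell(|m|)+2A^2\ell(s).
\]
With \eqref{eq:s}, this yields $\ell(|m|)\le e^{C(\Lambda+S)}\Delta$. The proposition follows from \eqref{eq:w} and $\ell(|u|)\le2\ell(|w|)+2\ell(|m|)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(1)]
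Existence was noted in Section \ref{se:tools}. Any minimizer $\mu$ is regular and has $\Delta(\mu)=0$. Proposition \ref{pr:transport} then gives $u=0$, so $\mu=\mu_*$.
\end{proof}

\section{Exponential convergence}\label{se:rate}

We bound $\xi_{\mu_{n+1}}$ from above by the progress of the last sweep, and from below by the remaining gap. We work in $L^4$ to compensate for the linear growth of $\ell$ at infinity.

\begin{proposition}\label{pr:descent}
If $\Delta_1\le D$ and $n\ge2$, then
\[
\|\xi_{\mu_{n+1}}\|_{L^4(\mu_{n+1})}^2\le e^{C\Lambda}(\Delta_n-\Delta_{n+1}).
\]
\end{proposition}

\begin{proof}
Let $\delta=\Delta_n-\Delta_{n+1}$. Since $\mu_{n+1}^i=G_i[\mu_{n:i}]$, formula \eqref{eq:gradV} gives
\[
\xi_{\mu_{n+1}}^i(x^i)=\int\nabla_i\psi(x^i,y)\,(\mu_{n+1}^{-i}-\mu_{n:i}^{-i})(dy).
\]
By \eqref{eq:descent}, we have $H(\mu_{n:i}^{-i}\,\|\,\mu_{n+1}^{-i})=\sum_{j>i}H(\mu_n^j\,\|\,\mu_{n+1}^j)\le\delta$. So \eqref{eq:hel} and Cauchy--Schwarz give
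\[
|\xi_{\mu_{n+1}}^i(x^i)|^4\le8\delta^2\int|\nabla\psi(x^i,y)|^4\,(\mu_{n+1}^{-i}+\mu_{n:i}^{-i})(dy).
\]
After integration against $\mu_{n+1}^i$, the right side becomes $8\delta^2\int|\nabla\psi|^4\,d(\mu_{n+1}+\mu_{n:i})$. This is at most $e^{C\Lambda}\delta^2$ by \eqref{eq:moments}. Sum over $i$, using $|\xi|^4\le d\sum_i|\xi^i|^4$.
\end{proof}

\begin{proposition}\label{pr:PL}
Every regular $\mu$ satisfies
\[
\Delta(\mu)\le e^{C(\Lambda+S)}\|\xi_\mu\|_{L^4(\mu)}^2.
\]
\end{proposition}

\begin{proof}
Let $x+v(x)$ be the Brenier map from $\mu$ to $\mu_*$. It is the inverse of the map $x+u(x)$ of Proposition \ref{pr:transport}, so $|v|$ has the same law under $\mu$ as $|u|$ has under $\mu_*$. Dropping the two nonnegative terms in Lemma \ref{le:expansion} gives $\Delta(\mu)\le\int|\xi_\mu||v|\,d\mu$. Two applications of Cauchy--Schwarz yield
\[
\Delta(\mu)^2\le\int|\xi_\mu|^2(1+|v|)\,d\mu\int\ell(|v|)\,d\mu\le\|\xi_\mu\|_{L^4(\mu)}^2\big(1+\|v\|_{L^2(\mu)}\big)\int\ell(|u|)\,d\mu_*.
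\]
By \eqref{eq:moments}, $\|v\|_{L^2(\mu)}\le e^{C\Lambda}$. Apply Proposition \ref{pr:transport} to the last factor, and divide by $\Delta(\mu)$ if it is nonzero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(2)]
For $n\ge2$, Propositions \ref{pr:descent} and \ref{pr:PL} give
\[
\Delta_{n+1}\le e^{C(\Lambda+S)}(\Delta_n-\Delta_{n+1}).
\]
After rearranging and enlarging $C$, this is the claim, with
\begin{equation}\label{eq:gamma}
\gamma=e^{-C(\Lambda+S)}.\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(3)]
By part (2) with $D=\max(1,\Delta_1)$, the gap eventually falls below $1$. Restarting the algorithm at that time, we may assume $\Delta_1\le D=1$. Let $\gamma$ be the corresponding rate, and let $\theta=\sqrt{1-\gamma}$, so that $\Delta_n=O(\theta^{2n})$.

For $n\ge3$, let $x+u(x)$ be the Brenier map from $\mu_*$ to $\mu_n$. By Cauchy--Schwarz, Proposition \ref{pr:transport} and \eqref{eq:moments},
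\[
\W_2^2(\mu_n,\mu_*)\le\Big(\int\ell(|u|)\,d\mu_*\Big)^{1/2}\Big(\int|u|^2(1+|u|)\,d\mu_*\Big)^{1/2}=O(\theta^n).
\]
By \eqref{eq:hel} and \eqref{eq:descent}, $\Hel(\mu_n,\mu_{n+1})\le\sqrt{\Delta_n}=O(\theta^n)$. So $\sqrt{\mu_n}$ converges in $L^2(dx)$, necessarily to $\sqrt{\mu_*}$, and $\Hel(\mu_n,\mu_*)=O(\theta^n)$. Finally,
\[
H(\mu_{n+1}^i\,\|\,\mu_*^i)+H(\mu_*^i\,\|\,\mu_{n+1}^i)=\int\big(V_i[\mu_*]-V_i[\mu_{n:i}]\big)\,d(\mu_{n+1}^i-\mu_*^i).
\]
The product of either $\mu_{n+1}^i$ or $\mu_*^i$ with either $\mu_{n:i}^{-i}$ or $\mu_*^{-i}$ belongs to $\M$. By Jensen's inequality and \eqref{eq:moments}, the integrand is therefore bounded in $L^2(\mu_{n+1}^i+\mu_*^i)$, uniformly in $n$. Since $\Hel(\mu_{n+1}^i,\mu_*^i)\le\Hel(\mu_{n+1},\mu_*)$, the integral is $O(\theta^n)$ by \eqref{eq:hel}. Sum over $i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(4)]
By \eqref{eq:gamma}, it suffices to bound $\Lambda$ and $S$. Let $\psi\in\CC(R,\Phi)$ with $\tau(\Phi)=0$. By \eqref{eq:coercive}, condition \eqref{eq:K} holds with
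\begin{equation}\label{eq:Kuniform}
K=\sup_{r\ge0}\Phi(4kr)\,e^{(1-r/R)/4}<\infty.
\end{equation}
Also $\Lambda\le1+\log R+\log K+\Phi(R_0)$, which depends only on $(k,D,R,\Phi)$. Since $Z_i[\mu_*]\le CR^k$ by \eqref{eq:coercive}, and $R+3\le4R$,
\begin{equation}\label{eq:Sbound}
S\le C\Lambda+\sum_{i=1}^d\max_{|x^i|\le4R}V_i[\mu_*](x^i).
\end{equation}
For $|x^i|\le4R$, convexity and \eqref{eq:split} give
\[
\psi(x^i,y)\le\tfrac12\psi_i(2x^i)+\tfrac12\psi(0,2y)\le\Lambda+\sum_{j\ne i}\psi_j(2d\,y^j).
\]
Hence $S\le e^{C\Lambda}$ by \eqref{eq:moments}, which proves the first claim.

Now let $\Phi(r)=c(1+r^p)$, and let $C'$ denote constants depending only on $(k,D,c,p)$. Then \eqref{eq:Kuniform} gives $K\le C'R^p$, and so $\Lambda\le C'R^p$. Borell's inequality \cite{Borell} states that $\int|x|^pd\nu\le C_p(\int|x|\,d\nu)^p$ for every log-concave $\nu$, with $C_p$ depending only on $p$. With Lemma \ref{le:moments}, it gives $\int|x|^pd\mu_*\le C'R^p$. Therefore $V_i[\mu_*](x^i)\le C'R^p$ for $|x^i|\le4R$, and \eqref{eq:Sbound} gives $S\le C'R^p$.
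\end{proof}

\section{Sharpness}\label{se:examples}

This section proves Theorem \ref{th:sharp}. We write points of $\R^2$ as $(x,y)$ and set $r=|(x,y)|$. Each sweep updates the law of $x$ first. Given an envelope $\Phi$, fix $\beta\in(0,1]$ with $\Phi(r)\ge4\beta r$ for all $r$, and let $\varphi(s)=(\Phi(s)-\Phi(0))/s$. Then
\begin{equation}\label{eq:slope}
\Phi(r)\ge r\varphi(s)\quad\text{for }r\ge s>0,\qquad\limsup_{s\to\infty}\frac{\log\varphi(s)}{s}=\tau(\Phi).
\end{equation}

\subsection{Failure of convergence beyond exponential growth}

We build a potential whose slope increases so sharply, at a sparse sequence of scales, that the support of the second marginal can never expand to the right.

\begin{proof}[Proof of Theorem \ref{th:sharp}(1)]
Since $\tau(\Phi)=\infty$, we can choose $r_1<r_2<\cdots$ inductively, with $r_j\ge j$, so that
\[
A_j:=2^{-j-2}\varphi(r_j)\ge j\,e^{2a_jr_j},\qquad\text{where }\ a_j=1+\sum_{l<j}A_l.
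\]
Let $\zeta(s)=\int_0^se^{-1/t}dt$ for $s>0$ and $\zeta(s)=0$ for $s\le0$. This function is smooth and convex, and $0<\zeta(s)\le s$ for $s>0$. Define
\[
g(x)=\beta\big(\sqrt{1+x^2}-1\big),\qquad W(s)=\sum_{j\ge1}A_j\zeta(s-2r_j),\qquad\psi(x,y)=g(x)+g(y)+W(x+y).
\]
The sum is locally finite, so $\psi$ is smooth and strictly convex, and it satisfies \eqref{eq:normal} for all large $R$. The $j$th term of $W(x+y)$ vanishes unless $r>r_j$, and in that case it is at most $2rA_j\le2^{-j-1}\Phi(r)$ by \eqref{eq:slope}. Also $g(x)+g(y)\le2\beta r\le\Phi(r)/2$. Hence $\psi\in\CC(R,\Phi)$.

\emph{The support cannot expand.} Suppose the current second marginal $\nu$ is supported in $(-\infty,b]$. The next first marginal is $\sigma=e^{-U}/Z$, where
\[
U(x)=g(x)+\int W(x+y)\,\nu(dy)\le|x|+W(x+b).
\]
In particular, $\sigma$ is positive everywhere. Let $\eps>0$. For $x\in[2r_j-b-\eps,2r_j-b]$ we have $W(x+b)\le W(2r_j)\le2(a_j-1)r_j$, and so $U(x)\le2a_jr_j+|b|+\eps$. On the same interval, $W(x+b+2\eps)\ge A_j\zeta(\eps)$. Therefore
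\[
\int W(x+b+2\eps)\,\sigma(dx)\ge Z^{-1}\eps\,\zeta(\eps)\,e^{-|b|-\eps}A_je^{-2a_jr_j}.
\]
The right side tends to infinity with $j$. Thus $V_2[\sigma\otimes\nu]=\infty$ on $(b,\infty)$, and the next second marginal is again supported in $(-\infty,b]$.

\emph{Compactly supported measures are admissible.} Let $\mu_0$ have compact support, and apply the above with $\nu=\mu_0^2$ and $b=\max\operatorname{supp}\nu$. For $y<b$ we have $q:=\nu([y,b])>0$ and $U(x)\ge g(x)+qW(x+y)$. So $W(x+y)e^{-U(x)}\le e^{-g(x)}/q$, which is integrable in $x$. Hence $V_2[\sigma\otimes\nu]$ is finite on $(-\infty,b)$, and $\mu_1$ is well defined. Its density is bounded, and $\int\psi\,d\mu_1=\int V_2[\sigma\otimes\nu]\,d\mu_1^2<\infty$. So $\mu_0$ is admissible, and $\mu_n^2((b,\infty))=0$ for all $n$.

\emph{The minimizer charges $(b,\infty)$.} By Lemma \ref{le:update}, every minimizer is log-concave and so has finite second moment. The midpoint of the displacement interpolation between two distinct minimizers would be a product measure with a smaller value of $F$, because $h$ is displacement convex \cite{McCann} and $\psi$ is strictly convex. So the minimizer $\mu_*$ is unique, and $\mu_*^1=\mu_*^2$ by the symmetry of $\psi$. If $\mu_*^2$ were supported in $(-\infty,b]$, then $\mu_*^1=G_1[\mu_*]$ would be positive everywhere, a contradiction.

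Hence $\mu_*^2((b,\infty))>0$, and $\mu_*$ is not a weak limit point of $(\mu_n)$. If $\Delta_n\to0$, compactness of the sublevel sets of $F$ would make it one. So $\inf_n\Delta_n>0$.
\end{proof}

\subsection{No uniform rate at exponential growth}

One steep wall, placed far away, has the same effect for an arbitrarily long time.

\begin{proof}[Proof of Theorem \ref{th:sharp}(2)]
For $N>0$, let
\[
q_N(x,y)=e^{2N}(x+y-N)_+,\qquad\psi^{(N)}(x,y)=|x|+|y|+q_N(x,y).
\]
Fix $R>\max(1/\beta,4/\tau(\Phi))$. By \eqref{eq:slope}, there are arbitrarily large $N$ with $\varphi(NR/2)\ge4e^{2N}$. For these $N$, the dilated potential $\psi^{(N)}(\cdot/R)$ lies in $\CC(R,\Phi)$. Indeed, $(|x|+|y|)/R\le\Phi(r)/2$, while $q_N(x/R,y/R)$ vanishes unless $r\ge NR/2$, and is then at most $2re^{2N}\le\Phi(r)/2$. Dilations commute with CAVI and preserve the gaps. It therefore suffices to study $\psi^{(N)}$ as $N\to\infty$, with $\mu_0=\delta_0$.

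Let $\pi(x)=\frac12e^{-|x|}$. The objective differs by a constant from
\[
\widetilde F(\mu)=H(\mu^1\,\|\,\pi)+H(\mu^2\,\|\,\pi)+\int q_N\,d\mu\ge0.
\]
Taking both marginals equal to $\pi$ conditioned on $(-\infty,N/2]$ shows that $\min\widetilde F\to0$.

The first update is $\mu_1^1=Z^{-1}e^{-q_N(\cdot,0)}\pi$ with $Z\ge1/2$, so
\[
H(\mu_1^1\,\|\,\pi)+\int q_N(x,0)\,\mu_1^1(dx)=-\log Z\le\log2.
\]
Let $\pi_-$ be $\pi$ conditioned on $(-\infty,0]$. Then $\Delta_1\le\widetilde F(\mu_1)\le\widetilde F(\mu_1^1\otimes\pi_-)\le\log4$. Each updated marginal has the form $Z^{-1}e^{-Q}\pi$, where $Q$ is the integral of $q_N$ against the other marginal, and $Z\le1$. For the update that produces $\mu_n^2$, we also have $-\log Z\le\widetilde F(\mu_n)\le\log4$.

We claim that for every fixed $n\ge0$ and every $\eps>0$,
\begin{equation}\label{eq:trapped}
e^{2N}\int(y-\eps)_+\,\mu_n^2(dy)\to0\qquad\text{as }N\to\infty.
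\end{equation}
This is clear for $n=0$. Suppose it holds for $n$, and let $N$ be large. Then $\int q_N(x,y)\,\mu_n^2(dy)\le1$ for all $x\le N-\eps$, so $\mu_{n+1}^1([N-2\eps,N-\eps])\ge\eps e^{-N}/6$. Consequently $\int q_N(x,y)\,\mu_{n+1}^1(dx)\ge\eps^2e^N/6$ for all $y\ge3\eps$, and
\[
e^{2N}\int(y-3\eps)_+\,\mu_{n+1}^2(dy)\le4\exp\big(2N-\eps^2e^N/6\big)\to0.
\]
As $\eps$ is arbitrary, \eqref{eq:trapped} holds for $n+1$.

By \eqref{eq:trapped}, $\mu_n^2((-\infty,\eps])\to1$ for every $\eps>0$. The data processing inequality gives
\[
\liminf_{N\to\infty}H(\mu_n^2\,\|\,\pi)\ge-\log\pi((-\infty,\eps]).
\]
Letting $\eps\to0$ and recalling that $\min\widetilde F\to0$, we obtain $\liminf_N\Delta_n\ge\log2$.
\end{proof}

\subsection{The worst rate at polynomial growth}

The last example is almost invariant under translations along the diagonal, up to a distance of order $R$.

\begin{proof}[Proof of Theorem \ref{th:sharp}(3)]
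Consider $F_0(\mu)=\int|x-y|^p\,d\mu+h(\mu)$ on product measures with finite first moment. It is invariant under translations along the diagonal. We first check that it has a minimizer.

Let $(X,Y)\sim\mu$, translated so that $X$ has mean zero, and let $t=\|X-Y\|_{L^p}$. By Jensen's inequality $\|Y\|_{L^p}\le t$, and so $\|X\|_{L^p}\le2t$. Then \eqref{eq:hlower} with $r=6$ gives $F_0(\mu)\ge t^p-t/2-\text{const}$. Hence there is a minimizing sequence with bounded first moments. Along such a sequence $h$ is weakly lower semicontinuous, as one sees by writing it in terms of the relative entropy with respect to a density proportional to $e^{-\sqrt r}$. So a minimizer $\sigma$ exists.

By the Gibbs variational principle and Jensen's inequality,
\[
\sigma^1(x)\propto\exp\Big(-\int|x-y|^p\,\sigma^2(dy)\Big)\le\exp\Big(-\Big|x-\int y\,\sigma^2(dy)\Big|^p\Big),
\]
and similarly for $\sigma^2$. Let $\mu_0$ be a translate of $\sigma$ along the diagonal such that
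\[
\int|x+y|\,d\mu_0\ge\int|x+y|\,d\sigma+2.
\]
Both $\sigma$ and $\mu_0$ minimize $F_0$, and they depend only on $p$.

Let $\omega=(|x+y|-R/2)_+$. By the tail bounds above, there is $a_p>0$ such that, for all large $R$, both $\|\omega\|_{L^2(\sigma)}$ and $\|\omega\|_{L^2(\mu_0)}$ are at most $\eta:=\exp(-2a_pR^p)$. Define
\[
q=\eta|x+y|+\omega,\qquad\psi=|x-y|^p+q.
\]
Since $\max(|x-y|,|x+y|)\ge r$, condition \eqref{eq:normal} holds for $R\ge2$. Also $\psi\le2^pr^p+4r\le\Phi(r)$. Thus $\psi\in\CC(R,\Phi)$, and $F(\mu)=F_0(\mu)+\int q\,d\mu$.

We have $\|q\|_{L^2(\mu_0)}\le A\eta$, with $A$ depending only on $p$. In particular $F(\mu_0)<\infty$, so $\mu_0$ is admissible. Since $\min F_0\le F_*\le F(\sigma)$,
\[
\eta\le\int q\,d(\mu_0-\sigma)\le\Delta_0\le\int q\,d\mu_0\le A\eta.
\]
Now use $F_0(\mu_0)\le F_0(\mu_n)$, the sign $q\ge0$, and the pointwise inequality $\mu_0-\mu_n\le2\sqrt{\mu_0}(\sqrt{\mu_0}-\sqrt{\mu_n})$. They give
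\[
\Delta_0-\Delta_n\le\int q\,d(\mu_0-\mu_n)\le2A\eta\Hel(\mu_0,\mu_n).
\]
By \eqref{eq:hel} and \eqref{eq:descent},
\[
\Hel(\mu_0,\mu_n)\le\sum_{j=0}^{n-1}\sqrt{\Delta_j-\Delta_{j+1}}\le\sqrt{n(\Delta_0-\Delta_n)}.
\]
It follows that $\Delta_0-\Delta_n\le4A^2\eta^2n$. For large $R$ and $n\le\exp(a_pR^p)=\eta^{-1/2}$, this is at most $\eta/2\le\Delta_0/2$. So $\Delta_n\ge\Delta_0/2\ge\Delta_1/2$ for these $n$, and $0<\Delta_1\le A\eta\le1$.
\end{proof}

\end{document}
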